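\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}

\def\Rset{\mathbb{R}}
\def\cR{{\cal R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}

\title{\LARGE \bf
An Elementary Proof of the Threshold Theorem\\ for SEIRS Dynamics with Reinfections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Fang and Bliman described the asymptotic behavior of a SEIRS model with infection-induced mortality in which reinfections are counted.
Their proof takes its hard part, global convergence to the endemic equilibrium, from the literature.
We give a short self-contained proof of the whole theorem.
The birth rate is assumed positive, and so is the recovery rate in the endemic case, as the original statement implicitly requires.
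After the vector field is divided by the prevalence, one explicit weighted maximum norm shows that areas contract on compact invariant sets of positive states, and convergence follows from Taylor's formula.
We also shorten the proof that a related SIS model is generically observable and identifiable from the numbers of infected and primo-infected.
\end{abstract}

\section{INTRODUCTION}

The SEIRS equations are a standard description of a disease with a latent period and temporary immunity.
Following an idea of Katriel \cite{Katriel}, Fang and Bliman \cite{FB} split each compartment according to the number of past infections.
Their main result on this model \cite[Theorem 2]{FB} is a threshold theorem.
The disease disappears when the basic reproduction number $\cR_0$ is below 1.
When $\cR_0>1$, a population that initially contains infected individuals approaches an endemic state, geometrically distributed over the successive infections.

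The difficulty lies in the global convergence of the underlying four-dimensional system, a question with a long history.
Greenhalgh \cite{Greenhalgh} treated the case $\cR_0<1$.
For $\cR_0>1$ and constant population, Li and Muldowney \cite{LM95} settled the case of permanent immunity, and Cheng and Yang \cite{CY} that of waning immunity.
Li et al.\ \cite{LGWK} allowed infection-induced mortality, with permanent immunity and a bound on this mortality.
For the general case, \cite{FB} refers to Lu and Lu \cite{LL}, who use the geometric approach of Li and Muldowney \cite{LM96}.
This approach combines uniform persistence, estimates on compound matrices, a higher-dimensional Bendixson criterion and Pugh's closing lemma.
Avram et al.\ \cite[Section 2.1]{AAH} review the subject, and report an error in a published argument for removing the bound of \cite{LGWK}.

In this article we prove the threshold theorem from the basic theory of differential equations alone.
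We keep from \cite{Muldowney,LM95,LM96} the idea of measuring areas in a norm that depends on the state.
The simplification comes from a change of time, after which three explicit weights put the evolution of areas in the diagonally dominant form \eqref{eta}.
One auxiliary function, \eqref{h}, then handles large mortality rates.
We have not found these two steps in the literature.
To pass from areas to convergence we look at the boundary of a basin of attraction, as Hartman and Olech \cite{HO} did.
No closing lemma, Bendixson criterion, Poincar\'e--Bendixson theorem or persistence theorem is needed.

The model is recalled in Section \ref{se2} and its well-posedness is checked in Section \ref{se3}.
The threshold theorem is stated and proved in Section \ref{se4}, for a positive birth rate and, when $\cR_0>1$, a positive recovery rate.
Section \ref{se5}, independent of the others, gives a short proof of the generic identifiability result of \cite{FB}.

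\section{THE SEIRS MODEL WITH REINFECTIONS}
\label{se2}

Let $b>0$ be the birth rate.
Let $\beta,\sigma,\gamma,\omega,\nu\geq0$ be the rates of contact, end of latency, recovery, loss of immunity and infection-induced death.
Put
\[
a:=\sigma+b,\quad g:=\gamma+\nu+b,\quad m:=\omega+b,\quad \lambda:=\beta-\nu .
\]
All variables are fractions of the total population; they carry a bar in \cite{FB}.
The {\em microscopic} system is, for $i\geq1$,
\begin{equation}
\label{micro}
\begin{aligned}
\dot S_i&=\omega R_{i-1}-(\lambda I+b)S_i,\\
\dot E_i&=\beta IS_i-(a-\nu I)E_i,\\
\dot I_i&=\sigma E_i-(g-\nu I)I_i,\\
\dot R_i&=\gamma I_i-(m-\nu I)R_i,
\end{aligned}
\end{equation}
where $\omega R_0$ stands for $b$, and $S,E,I,R$ denote the sums over $i\geq1$ of $S_i,E_i,I_i,R_i$.
Initial data are taken in the set $\Gamma$ of nonnegative elements of $(l^1)^4$ of total mass 1.
The {\em macroscopic} system is
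\begin{equation}
\label{macro}
\begin{aligned}
\dot S&=b+\omega R-(\lambda I+b)S,\\
\dot E&=\beta IS-(a-\nu I)E,\\
\dot I&=\sigma E-(g-\nu I)I,\\
\dot R&=\gamma I-(m-\nu I)R.
\end{aligned}
\end{equation}
It preserves nonnegativity, and its right-hand sides add up to $(b-\nu I)(1-S-E-I-R)$.
Hence the simplex $\Delta$ of nonnegative states with $S+E+I+R=1$ is positively invariant.
We write $\Omega$ for the set of points of $\Delta$ with four positive coordinates.

As in \cite{LGWK}, let $L:=\sigma E+aI$. On $\Delta$ one has
\begin{align}
\dot L&=I(\sigma\beta S+\nu L-ag),\label{L}\\
\dot S&=mR+b(E+I)-\lambda SI.\label{S}
\end{align}

\section{WELL-POSEDNESS}
\label{se3}

A solution of \eqref{micro} is a nonnegative function, locally bounded in $(l^1)^4$, whose components are continuous and satisfy \eqref{micro} in integral form.
By Fubini's theorem these integral equations may be summed over $i$, so $(S,E,I,R)$ solves \eqref{macro}.
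This determines $I(t)$, and then $S_1,E_1,I_1,R_1,S_2,\dots$ in turn, each by a scalar linear equation.

Conversely, take $I(t)$ from \eqref{macro} and insert it in \eqref{micro}.
The result is a linear equation in $(l^1)^4$ with bounded continuous coefficients.
It has a global solution, which is nonnegative by variation of constants in the order just given.
Its sums and the solution of \eqref{macro} satisfy the same linear system with the same initial value, so they coincide.
Thus each initial condition in $\Gamma$ gives exactly one solution of \eqref{micro} on $[0,+\infty)$, and its sums solve \eqref{macro}.

\section{ASYMPTOTIC BEHAVIOR}
\label{se4}

The following result is \cite[Theorem 2]{FB}.

\begin{Thm}
\label{th1}
Let $b>0$. The basic reproduction number of \eqref{macro} is $\cR_0=\sigma\beta/(ag)$.
For any initial condition in $\Gamma$ with $E(0)+I(0)>0$, the following holds as $t\to+\infty$.
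\begin{enumerate}
\item If $\cR_0<1$, then $(S,E,I,R)$ and $(S_1,E_1,I_1,R_1)$ tend to $(1,0,0,0)$, and $(S_i,E_i,I_i,R_i)\to0$ for $i\geq2$.
\item If $\cR_0>1$ and $\gamma>0$, then \eqref{macro} has exactly one equilibrium $x^*=(S^*,E^*,I^*,R^*)$ in $\Delta$ other than $(1,0,0,0)$.
It is positive, and satisfies
\begin{equation}
\label{equil}
\begin{gathered}
S^*=\frac{(a-\nu I^*)(g-\nu I^*)}{\sigma\beta},\\
E^*=\frac{(g-\nu I^*)I^*}{\sigma},\quad R^*=\frac{\gamma I^*}{m-\nu I^*},
\end{gathered}
\end{equation}
\begin{multline}
\label{Istar}
\Big(1+\frac{\lambda I^*}{b}\Big)\Big(1-\frac{\nu I^*}{a}\Big)\Big(1-\frac{\nu I^*}{g}\Big)\\
=\cR_0\Big(1+\frac{\gamma}{b}\,\frac{\omega I^*}{m-\nu I^*}\Big).
\end{multline}
Moreover $(S,E,I,R)\to x^*$ and, for every $i\geq1$,
\[
(S_i,E_i,I_i,R_i)\to\phi^{i-1}\frac{S_1^*}{S^*}\,x^*,
\]
where
\[
S_1^*:=\frac{b}{\lambda I^*+b},\qquad \phi:=\frac{\omega R^*}{(\lambda I^*+b)S^*}.
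\]
One has $0<\phi<1$ if $\omega>0$, and $\phi=0$ if $\omega=0$ (with $0^0=1$).
\hfill$\square$
\end{enumerate}
\end{Thm}

\begin{Rem}
The sign conditions are implicit in \cite{FB}.
Without births $S_1$ has no inflow and \eqref{Istar} is undefined, $R^*>0$ requires $\gamma>0$, and $\phi>0$ requires $\omega>0$.
The factor $I^*$ in the last numerator of \eqref{Istar} is missing from \cite[(6a)]{FB}.
This is a misprint: for $\nu=0$, it is \eqref{Istar} that gives the value of $I^*$ in \cite[Corollary 1]{FB}.
\hfill$\square$
\end{Rem}

The endemic case rests on four lemmas.
In all of them we assume $\cR_0>1$ and $\gamma>0$, so that $\sigma>0$, $\beta>g$ and $\lambda>0$.
The letter $K$ denotes a nonempty compact subset of $\Omega$ that is invariant, that is, a union of orbits of \eqref{macro} defined for all $t\in\Rset$.
Constants $C,\delta>0$ depend only on $K$ and the parameters.
On $\Omega$, define
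\begin{gather*}
z:=\sigma E/I,\qquad \rho:=z+a-g,\\
r:=\min\{m,\ \beta I+z\}-\nu I .
\end{gather*}
From \eqref{macro},
\begin{equation}
\label{z}
\dot I/I=z-g+\nu I,\qquad \dot z=\dot\rho=\sigma\beta S-z\rho .
\end{equation}
We use $(L,I,R)$ as coordinates, in which $\Omega$ is an open convex subset of $\Rset^3$.
Let $F$ be the vector field of \eqref{macro} {\em divided by $I$}, and let $\Phi_\tau$ be its local flow.
It has the same orbits as \eqref{macro}, traversed in the time $\tau(t)=\int_0^tI$.

\begin{Lem}
\label{le1}
There is an equilibrium in $\Omega$.
A solution in $\Delta$ with $L(0)>0$ lies in $\Omega$ for $t>0$, and its limit set is a compact invariant subset of $\Omega$.
On any $K$,
\begin{equation}
\label{bounds}
\rho>0,\qquad \lambda S>b,\qquad \nu I<\sigma .
\end{equation}
\hfill$\square$
\end{Lem}

\begin{Lem}
\label{le2}
Along the orbit of any $x\in K$, for $v,v'\in\Rset^3$, $t\geq0$ and $\tau=\tau(t)$,
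\[
|D\Phi_\tau(x)v\times D\Phi_\tau(x)v'|\leq Ce^{-\int_0^tr}\,|v\times v'| .
\]
\hfill$\square$
\end{Lem}

\begin{Lem}
\label{le3}
Along any orbit in $K$, $\int_0^tr\geq\delta t-C$ for all $t\geq0$.
\hfill$\square$
\end{Lem}

\begin{Lem}
\label{le4}
All solutions in $\Omega$ converge to the same equilibrium $x^*\in\Omega$.
\hfill$\square$
\end{Lem}

We shall use twice that the maximum or minimum of finitely many $C^1$ functions of $t$ is locally Lipschitz, and has almost everywhere the derivative of any one of them that attains it.

\medskip
\noindent$\bullet$ {\bf Proof of Lemma \ref{le1}.}
Use \eqref{equil} to define $S,E,R$ as functions of $I\in[0,\hat I)$, where $\hat I:=\min\{1,a/\nu,m/\nu\}$ ($\hat I=1$ if $\nu=0$).
The sum $S+E+I+R$ equals $1/\cR_0<1$ at $I=0$.
It exceeds 1 near $\hat I$.
Indeed $R\to+\infty$ if $\nu\hat I=m$, and otherwise $E>\nu\hat I(1-\hat I)/\sigma\geq1-\hat I$ at $\hat I$.
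So the sum equals 1 for some $I\in(0,\hat I)$.
At the corresponding point of $\Omega$ the last three right-hand sides of \eqref{macro} vanish, and therefore so does the first.

Let $L(0)>0$. Positivity for $t>0$ follows by variation of constants.
We have $E+I\leq L/\sigma$ and $\dot R\leq gL/\sigma-mR$.
So if $L\leq\varepsilon$ on $[t_0,t]$, then
\[
1-S(t)\leq\frac\varepsilon\sigma\Big(1+\frac gm\Big)+e^{-m(t-t_0)} .
\]
Fix $\varepsilon\in(0,L(0))$ and $T$ such that the right-hand side is below $1-1/\cR_0$ for $t-t_0\geq T$.
By \eqref{L}, $L$ can then decrease only during the first $T$ units of time of a stay below $\varepsilon$.
Also $\dot L\geq-gL$, so $L\geq\varepsilon e^{-gT}$ for all $t\geq0$.
The limit set is therefore a compact invariant set on which $L>0$.
Each of its points is the time-one image of a point of the same set, hence lies in $\Omega$.

Finally, at a point where a smooth function attains an extremum over $K$, its time derivative vanishes.
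At the minimum of $\rho$, \eqref{z} gives $z\rho=\sigma\beta S>0$.
At the minimum of $S$, \eqref{S} gives $\lambda SI>bI$.
At the maximum of $I$, $\sigma E=(g-\nu I)I>\nu(1-I)I\geq\nu EI$.
This proves \eqref{bounds}.
\hfill$\blacksquare$

\medskip
\noindent$\bullet$ {\bf Proof of Lemma \ref{le2}.}
We have $\sigma S=\sigma-L+bI-\sigma R$ and
\[
F=\begin{pmatrix}\sigma\beta S+\nu L-ag\\ L/I-a-g+\nu I\\ \gamma+\nu R-mR/I\end{pmatrix}.
\]
As a function of $t$, the vector $D\Phi_{\tau(t)}(x)v$ solves the linear equation with matrix
\begin{equation}
\label{J}
J:=I\,DF=\begin{pmatrix}-\lambda I&\beta bI&-\sigma\beta I\\ 1&-u&0\\ 0&mR/I&-w\end{pmatrix},
\end{equation}
where $u:=z+a-\nu I$ and $w:=m-\nu I$.
The cross product $\xi$ of two solutions satisfies $\dot\xi=(\tr J)\xi-J^{\top}\xi$, that is,
\begin{align*}
\dot\xi_1&=-(u+w)\xi_1-\xi_2,\\
\dot\xi_2&=-(\lambda I+w)\xi_2-\beta bI\xi_1-(mR/I)\xi_3,\\
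\dot\xi_3&=-(\lambda I+u)\xi_3+\sigma\beta I\xi_1 .
\end{align*}
Put
\[
\eta:=\Big(\frac{\sigma\beta\xi_1}{\rho},\ -\frac{\xi_2}{S},\ \frac{\xi_3}{I}\Big).
\]
Using \eqref{S}, \eqref{z} and $\sigma(E+I)=(\rho+\gamma+\nu)I$, we obtain
\begin{equation}
\label{eta}
\begin{aligned}
\dot\eta_1&=\frac{\sigma\beta S}{\rho}(\eta_2-\eta_1)-(w+a-\nu I)\eta_1,\\
\dot\eta_2&=\frac{bI\rho}{\sigma S}(\eta_1-\eta_2)+\frac{mR}{S}(\eta_3-\eta_2)\\
&\qquad-\Big(w+\frac{b(\gamma+\nu)I}{\sigma S}\Big)\eta_2,\\
\dot\eta_3&=\rho(\eta_1-\eta_3)-(\lambda I+z)\eta_3 .
\end{aligned}
\end{equation}
By \eqref{bounds}, the differences $\eta_l-\eta_j$ have positive coefficients, and the last term of the $j$-th equation is $-c_j\eta_j$ with $c_j\geq r$.
Considering a component of largest modulus gives $\frac{d}{dt}\|\eta\|_\infty\leq-r\|\eta\|_\infty$ almost everywhere.
The norms $\|\eta\|_\infty$ and $|\xi|$ are uniformly equivalent on $K$, and the lemma follows.
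\hfill$\blacksquare$

\medskip
\noindent$\bullet$ {\bf Proof of Lemma \ref{le3}.}
Put
\begin{gather*}
s:=S-b/\lambda,\qquad k:=1-b/\lambda,\qquad h_0:=m/k,\\
P:=s+R,\qquad Q:=P+E=k-I .
\end{gather*}
All of these are positive on $K$, by \eqref{bounds}.
If $\nu\leq h_0$, then $\nu I<m$, so $r>0$ on $K$ and compactness concludes.

Suppose now that $h_0<\nu$, and set
\begin{equation}
\label{h}
h:=\min\Big\{h_0,\ \frac{\beta s}{P},\ \frac zQ\Big\}.
\end{equation}
We claim that, almost everywhere,
\begin{equation}
\label{claim}
\dot h/h\geq(h_0-h)Q-\gamma I/P .
\end{equation}
This is clear where $h=h_0$.
For the other two cases, \eqref{macro} and \eqref{S} give
\begin{align*}
\dot s&=mR+bE-\beta sI+\nu Is,\\
\dot P&=\gamma I+bE-\beta sI+\nu IP,\\
\dot Q&=(\gamma+\beta b/\lambda)I-\sigma E+\nu IQ .
\end{align*}
Where $h=\beta s/P$, we have $R/s=(\beta-h)/h$, so
\[
\frac{\dot h}h=(\beta-h)\Big(\frac mh-I\Big)+bE\Big(\frac1s-\frac1P\Big)-\frac{\gamma I}P .
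\]
Since $\beta>h_0\geq h$, $m/h\geq k$ and $s<P$, this gives \eqref{claim}.
Where $h=z/Q$, we have $\beta s/z\geq P/Q=1-E/Q$, so by \eqref{z}
\begin{align*}
\frac{\dot h}h&=\sigma\Big(\frac{\beta s}z+\frac EQ\Big)+\frac{\beta bI}\lambda\Big(\frac1E-\frac1Q\Big)-\rho-\nu I-\frac{\gamma I}Q\\
&\geq\sigma-\rho-\nu I-\gamma I/P .
\end{align*}
Since $\sigma-\rho-\nu I=\gamma+\nu(1-I)-z\geq(\nu-h)Q$, this gives \eqref{claim} again.

Next, the quantity
\[
m-(h_0-h)Q=h_0I+hQ
\]
is at most $m$ by its first expression, and at most $\beta I+z$ by its second.
Adding $\dot R/R=\gamma I/R-m+\nu I$ to \eqref{claim} therefore yields
\[
r+\frac d{dt}\ln(Rh)\geq\gamma I\Big(\frac1R-\frac1P\Big).
\]
On $K$ the right-hand side has a positive minimum $\delta$, and $\ln(Rh)$ is bounded.
Integration completes the proof.
\hfill$\blacksquare$

\medskip
\noindent$\bullet$ {\bf Proof of Lemma \ref{le4}.}
On $K$ we have $\tau(t)\leq t$ and $\tau(t)\to+\infty$.
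So Lemmas \ref{le2} and \ref{le3} give, for $x\in K$ and all $\tau\geq0$,
\begin{equation}
\label{area}
|D\Phi_\tau(x)v\times D\Phi_\tau(x)v'|\leq Ce^{-\delta\tau}|v\times v'| .
\end{equation}

We first show that every equilibrium in $\Omega$ is asymptotically stable, by the argument of \cite{LW}.
Take for $K$ this single point.
By \eqref{area}, the eigenvalues of $(\tr J)\mathrm{Id}-J^\top$, which are the pairwise sums of those of $J$, have negative real parts.
If $J$ had an eigenvalue with nonnegative real part, the other two would have negative real parts.
That eigenvalue would then be real, and $\det J\geq0$.
However, by \eqref{J},
\[
\det J=-Iw\big(\lambda(\sigma-\nu I)+\lambda z-\nu b\big)-\sigma\beta mR .
\]
At the equilibrium $w=\gamma I/R>0$ and $z=g-\nu I>\nu S$, so \eqref{bounds} gives $\det J<0$.
Hence $J$, which at an equilibrium is the Jacobian matrix of $IF$, is Hurwitz.

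Let $B$ be the basin of attraction in $\Omega$ of an equilibrium $x^*\in\Omega$. It is open.
Suppose that $B\neq\Omega$.
As $\Omega$ is connected, $\Omega\cap\partial B$ is nonempty.
It is also positively invariant and closed in $\Omega$, so by Lemma \ref{le1} it contains a compact invariant set $K$, the limit set of one of its points.
Every equilibrium in $\Omega$ has a neighborhood either inside $B$ or disjoint from $B$.
Hence $K$ contains none, and $|F|$ has a positive minimum on $K$.

Apply \eqref{area} with $v'=F(x)$, recalling that $D\Phi_\tau(x)F(x)=F(\Phi_\tau(x))$.
For a fixed large $T$, all $x\in K$ and all $v$, the orthogonal decomposition
\[
D\Phi_T(x)v=\theta F(\Phi_T(x))+v^\perp
\]
then satisfies $|v^\perp|\leq|v|/4$ and $\theta=O(|v|)$.
By Taylor's formula, uniformly in $x\in K$,
\[
\Phi_T(x+v)=\Phi_{T+\theta}(x)+v^\perp+O(|v|^2).
\]
Since $\Phi_{T+\theta}(x)\in K$, every $p$ close enough to $K$ satisfies
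\[
\dist(\Phi_T(p),K)\leq\tfrac12\dist(p,K).
\]
By iteration, the closure of the forward orbit of $p$ meets $K$.
But $K\subset\partial B$, so $p$ can be chosen in $B$.
That closure then consists of the orbit and $x^*$, and lies in $B$, which is disjoint from $K$.
This contradiction shows that $B=\Omega$.
\hfill$\blacksquare$

\medskip
\noindent$\bullet$ {\bf Proof of Theorem \ref{th1}.}
By definition \cite{DW}, $\cR_0$ is the spectral radius of the next-generation matrix
$\left(\begin{smallmatrix}0&\beta\\0&0\end{smallmatrix}\right)\left(\begin{smallmatrix}a&0\\-\sigma&g\end{smallmatrix}\right)^{-1}$,
which is $\sigma\beta/(ag)$.
We use the following consequence of variation of constants:
\begin{equation}
\label{scalar}
\begin{gathered}
\text{if }\dot y=f(t)-c(t)y,\ f\to f^*\text{ and }c\to c^*>0,\\
\text{then }y\to f^*/c^* .
\end{gathered}
\end{equation}

Let $\cR_0<1$.
On $\Delta$ we have $\sigma\beta S+\nu L\leq\max\{\sigma\beta,\nu a\}<ag$, so \eqref{L} gives $\int_0^\infty I<\infty$.
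As $\dot I$ is bounded, $I\to0$.
Applying \eqref{scalar} to $E,R,S$ and then to $S_1,E_1,I_1,R_1,S_2,\dots$ proves the first assertion.

Let $\cR_0>1$ and $\gamma>0$.
By Lemmas \ref{le1} and \ref{le4}, every solution in $\Delta$ with $E(0)+I(0)>0$ tends to $x^*\in\Omega$.
Any other equilibrium thus has $E=I=0$, and equals $(1,0,0,0)$.
The last three equations of \eqref{macro} show that $a-\nu I^*$, $g-\nu I^*$ and $m-\nu I^*$ are positive, and give \eqref{equil}.
The first one reads
\[
(\lambda I^*+b)S^*=b+\omega R^* .
\]
This gives \eqref{Istar}, and also $\phi=\omega R^*/(b+\omega R^*)$, whence the bounds on $\phi$.

By \eqref{scalar}, $S_1\to S_1^*$.
If $S_i\to cS^*$ for some constant $c$, then \eqref{scalar} gives in turn $E_i\to cE^*$, $I_i\to cI^*$, $R_i\to cR^*$ and $S_{i+1}\to c\phi S^*$.
Induction on $i$ ends the proof.
\hfill$\blacksquare$

\section{OBSERVABILITY AND IDENTIFIABILITY\\ IN THE SIS CASE}
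\label{se5}

Fang and Bliman also consider the system
\begin{gather*}
\dot I=(\beta S-\mu-\gamma)I,\qquad S=1-I,\\
\dot S_1=\mu-(\beta I+\mu)S_1,\qquad \dot I_1=\beta S_1I-(\mu+\gamma)I_1,
\end{gather*}
with outputs $y=\alpha I$ and $y_1=\alpha I_1$.
Here $\mu>0$ is known, while $\alpha\in(0,1]$ and $\beta,\gamma>0$ are unknown.
Their result \cite[Theorem 6]{FB} is generic, since its proof divides by $\dot y$ and by other generically nonzero factors.
The next statement gives explicit conditions.

\begin{Thm}
\label{th2}
The output $y$ alone determines neither the parameters nor the state.
If $y$ is not constant and $2(\beta-\gamma)\neq\mu$, then $(y,y_1)$ on any open time interval determines both.
\hfill$\square$
\end{Thm}

\noindent$\bullet$ {\bf Proof.}
Put $v:=\beta I$ and $q:=\beta-\gamma-\mu$, so that $\dot v=(q-v)v$ and $y=\alpha v/\beta$.
If $0<I(0)<1$ and $c<1$ is close to 1, replacing $(\alpha,\beta,\gamma,I)$ by $(c\alpha,c\beta,\gamma+(c-1)\beta,I/c)$ is admissible and preserves $q$, $v$ and $y$.
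This proves the first assertion.

A nonconstant $y$ is positive and strictly monotone.
So $\dot y/y=q-(\beta/\alpha)y$ determines $q$ and $\beta/\alpha$, hence $v$.
The ratio $\theta:=y_1/y$ is known, and therefore so is
\[
D:=\dot\theta-v\theta=\beta(S_1-\theta).
\]
Let $A:=\frac d{dt}+v+\mu$. Since $AS_1=\mu$,
\[
AD=\beta(\mu-A\theta).
\]
This determines $\beta$, unless $A\theta=\mu$ on the whole interval.
In that case $D=\mu-(2v+\mu)\theta$ and $0=AD=v(2(v-q)\theta-\mu)$.
Hence $D=-(2q+\mu)\theta$, and $0=AD=-(2q+\mu)\mu$, which contradicts $2(\beta-\gamma)\neq\mu$.
So $\beta$ is known, and with it $\alpha$, $\gamma$, $I=y/\alpha$, $I_1=y_1/\alpha$ and $S_1=\theta+D/\beta$.
\hfill$\blacksquare$

\section{CONCLUSIONS}

We have proved the threshold theorem of \cite{FB} under the sign conditions its statement requires, including the global convergence of the SEIRS system on which it depends.
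In the time $\int I\,dt$, areas on compact invariant sets of positive states decay at least at the rate $\min\{m,\beta I+\sigma E/I\}-\nu I$.
This rate is visibly positive when $\nu\leq\omega+b$, and Lemma \ref{le3} shows that it is always positive on average.
The change of time relies on the incidence being proportional to $I$, so models in which exposed individuals also transmit the disease are not covered.

\begin{thebibliography}{99}

\bibitem{AAH}
F.~Avram, R.~Adenane and A.~Halanay.
New results and open questions for SIR-PH epidemic models with linear birth rate, loss of immunity, vaccination, and disease and vaccination fatalities.
arXiv:2205.03700, 2022.

\bibitem{CY}
Y.~Cheng and X.~Yang.
On the global stability of SEIRS models in epidemiology.
{\em Can. Appl. Math. Q.}, 20:115--133, 2012.

\bibitem{FB}
M.~Fang and P.-A.~Bliman.
Modelling, analysis, observability and identifiability of epidemic dynamics with reinfections.
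arXiv:2201.10157, 2022.

\bibitem{Greenhalgh}
D.~Greenhalgh.
Hopf bifurcation in epidemic models with a latent period and nonpermanent immunity.
{\em Math. Comput. Modelling}, 25:85--107, 1997.

\bibitem{HO}
P.~Hartman and C.~Olech.
On global asymptotic stability of solutions of differential equations.
{\em Trans. Amer. Math. Soc.}, 104:154--178, 1962.

\bibitem{Katriel}
G.~Katriel.
Epidemics with partial immunity to reinfection.
{\em Math. Biosci.}, 228:153--159, 2010.

\bibitem{LGWK}
M.~Y.~Li, J.~R.~Graef, L.~Wang and J.~Karsai.
Global dynamics of a SEIR model with varying total population size.
{\em Math. Biosci.}, 160:191--213, 1999.

\bibitem{LM95}
M.~Y.~Li and J.~S.~Muldowney.
Global stability for the SEIR model in epidemiology.
{\em Math. Biosci.}, 125:155--164, 1995.

\bibitem{LM96}
M.~Y.~Li and J.~S.~Muldowney.
A geometric approach to global-stability problems.
{\em SIAM J. Math. Anal.}, 27:1070--1083, 1996.

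\bibitem{LW}
M.~Y.~Li and L.~Wang.
A criterion for stability of matrices.
{\em J. Math. Anal. Appl.}, 225:249--264, 1998.

\bibitem{LL}
G.~Lu and Z.~Lu.
Global asymptotic stability for the SEIRS models with varying total population size.
{\em Math. Biosci.}, 296:17--25, 2018.

\bibitem{Muldowney}
J.~S.~Muldowney.
Compound matrices and ordinary differential equations.
{\em Rocky Mountain J. Math.}, 20:857--872, 1990.

\bibitem{DW}
P.~van den Driessche and J.~Watmough.
Reproduction numbers and sub-threshold endemic equilibria for compartmental models of disease transmission.
{\em Math. Biosci.}, 180:29--48, 2002.

\end{thebibliography}

\end{document}
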